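# A Parity Proof of the Worst-Case Bound for the Rectangle Matching Heuristic

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rectangle heuristic matches an even number $n$ of points in a $\sqrt2$ by 1 rectangle by repeated bisection. Supowit, Plaisted, and Reingold proved that the resulting matching costs at most
$$(1+1/\sqrt2)\sqrt n+\sqrt3-\sqrt6+O(1/\sqrt n),$$
and that this bound is tight, up to the error term, for infinitely many $n$. A short proof of both assertions is given. It rests on the fact that at most two of the integers $p$, $q$, $p+q$ are odd, and it yields the exact worst-case cost for every even $n\ge2$.

For points in the unit square, the same argument gives the bound $2^{-1/4}(1+1/\sqrt2)\sqrt n+O(\log n)$, again tight up to the error term for infinitely many $n$.

## INTRODUCTION

Suppose that $n$ points in a bounded region of the plane, $n$ even, are to be joined in pairs by segments of small total length. A fast heuristic for this problem can be judged by the largest total length it ever produces. Avis [1] surveys such heuristics. The rectangle heuristic was analyzed in the worst case by Supowit, Plaisted, and Reingold [4], and the expected cost of heuristics of this type was found by Reingold and Supowit [3]. Our subject is Theorem 1 of [4], the tight bound for the $\sqrt2$ by 1 rectangle stated above.

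The proof in [4] first determines the shape of a worst input. One rearrangement of the points disposes of the limit on the depth of recursion. Two more, with nested cases in which points are moved and subrectangles are rotated and exchanged, reduce the problem to "balanced" sets. The cost of these sets obeys a recurrence depending on $n \bmod 4$. It is computed for a special sequence of values of $n$, and a further lemma interpolates between them. A journal treatment appears in [5]; we have not been able to consult it, and our comparisons are with [4].

The proof below rearranges nothing. We count the rectangles on each level that hold an odd number of points. For every input, the counts on consecutive levels satisfy one linear inequality, and a nonnegative combination of these inequalities is the upper bound. Greedily placing pairs of points in empty rectangles gives the same quantity as a lower bound. It remains only to sum two geometric series.

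Some of the ingredients are old. Odd and even rectangles are counted level by level in [4], for special balanced sets and after the rearrangements; the sequence $b_i$ below comes from that calculation. Indyk [2] uses the numbers of odd cells in nested grids to estimate the cost of a minimum matching. Combining inequalities with nonnegative multipliers is weak linear programming duality. What we add is the observation that inequality (2) below, applied to an arbitrary input, already forces the exact worst case.

## THE RECTANGLE HEURISTIC

The $\sqrt2$ by 1 rectangle has *level* 0. Bisecting the long sides of a level $i$ rectangle cuts it into two *halves* of the same shape, which have level $i+1$. There are thus $2^i$ rectangles of level $i$, each with diagonal
$$d_i=\sqrt3\,\alpha^i,\qquad \alpha=1/\sqrt2 .$$
A point on a cut is assigned to one half by any fixed rule.

Let $P$ be a set of $n\ge 2$ points, $n$ even, and let $L=\lceil\lg n\rceil+1$, where $\lg=\log_2$. The heuristic starts at level 0 and treats a rectangle $R$ as follows.

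1. If $R$ has level less than $L$, treat its two halves. If each leaves a point unmatched, match these two points.
2. If $R$ has level $L$, match its points arbitrarily until at most one is left.

An implementation stops at any rectangle with fewer than two points, which does not change the matching.

Call $R$ *odd* if it holds an odd number of points of $P$. The call on $R$ leaves one point unmatched, or *stranded*, if $R$ is odd, and none otherwise. An edge made at level $i$ has length at most $d_i$. As in [4], $\operatorname{rcost}(P)$ is the total length of the matching, and $C_n$ is its supremum over all sets of $n$ points.

### The Worst Case

Define $b_0=0$ and $b_i+b_{i+1}=2^{i+1}$. Then
$$b_i=\tfrac23\bigl(2^i-(-1)^i\bigr),$$
which is the nondecreasing sequence of even numbers $0,2,2,6,10,22,\dots$.

For a sequence $x$ with $x_0=0$, put
$$
\Phi_k(x,n)=\sum_{i=0}^{k-1}d_i\,\frac{x_{i+1}-x_i}{2}+d_k\,\frac{n-x_k}{2}
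=\frac{d_kn}{2}+\sum_{i=1}^{k}w_ix_i , \tag{1}
$$
where the weights $w_i=(d_{i-1}-d_i)/2$ are positive and decreasing.

**Lemma 1:** If $0\le k\le L$, then $C_n\le\Phi_k(b,n)$.

**Proof:** Take any set $P$ of $n$ points, and let $x_i$ be the number of odd rectangles of level $i$. Since $n$ is even, $x_0=0$.

For $i\le L$, the rectangles of level $i$ strand $x_i$ points, and these are exactly the points matched at levels less than $i$. So $(x_{i+1}-x_i)/2$ edges are made at each level $i<k$. The other $(n-x_k)/2$ edges each lie within a rectangle of level $k$. Hence $\operatorname{rcost}(P)\le\Phi_k(x,n)$.

Among a rectangle and its two halves, at most two are odd. Summing over the $2^i$ rectangles of level $i$ gives
$$
x_i+x_{i+1}\le 2^{i+1}=b_i+b_{i+1}. \tag{2}
$$

Let $y_i=w_i-w_{i+1}+\cdots\pm w_k$ for $1\le i\le k$, and let $y_{k+1}=0$. Then $y_i+y_{i+1}=w_i$, and $y_i\ge0$ because the weights are positive and decreasing. Using (2) and $x_0=b_0=0$,
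$$
\sum_{i=1}^k w_ix_i=\sum_{i=1}^k y_i(x_{i-1}+x_i)\le\sum_{i=1}^k y_i(b_{i-1}+b_i)=\sum_{i=1}^k w_ib_i .
$$
By (1), $\Phi_k(x,n)\le\Phi_k(b,n)$. **QED Lemma 1**

**Lemma 2:** If $0\le k\le L$ and $b_k\le n\le b_{k+1}$, then $C_n\ge\Phi_k(b,n)$.

**Proof:** We build the input two points at a time, keeping $L$ fixed. To *fill* an empty rectangle $R$ of level $i\le L$, put two points in its interior, near diagonally opposite corners and hence in different halves. The call on $R$ matches them to each other and, as before, strands nothing. Filling $R$ therefore adds one edge, of length as close to $d_i$ as we please, and changes no other edge.

Start with no points. In stage $i$, for $i=0,\dots,k-1$, fill every empty rectangle of level $i$. By induction, stage $i$ begins with $b_i$ points, lying in distinct rectangles of level $i$. Indeed, the stage then fills $2^i-b_i=(b_{i+1}-b_i)/2$ rectangles, and it ends with $b_{i+1}$ points in distinct rectangles of level $i+1$.

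After these stages, $(b_{k+1}-b_k)/2$ rectangles of level $k$ are empty. Fill $(n-b_k)/2$ of them. There are now $n$ points, and by the first expression in (1) their cost is as close to $\Phi_k(b,n)$ as we please. **QED Lemma 2**

We now evaluate $\Phi_k(b,u)$ for real $u>0$. Write
$$t=\sqrt{2^{k+1}/3},\qquad \delta_k=\frac{3-2\sqrt2}{\sqrt3}\,(-\alpha)^k .$$
Substitute $(b_{i+1}-b_i)/2=(2^i+2(-1)^i)/3$ in (1), and use
$$\sum_{i<k}(\sqrt2)^i=(\sqrt2+1)\bigl((\sqrt2)^k-1\bigr),\qquad \sum_{i<k}(-\alpha)^i=(2-\sqrt2)\bigl(1-(-\alpha)^k\bigr).$$
This gives
$$
\begin{aligned}
\Phi_k(b,u)&=\frac1{\sqrt3}\sum_{i<k}\Bigl((\sqrt2)^i+2(-\alpha)^i\Bigr)+\frac{d_ku}{2}-\frac{(\sqrt2)^k-(-\alpha)^k}{\sqrt3}\\
&=t+\frac{u}{\sqrt2\,t}+\sqrt3-\sqrt6-\delta_k ,
\end{aligned}
$$
or equivalently
$$
\Phi_k(b,u)=\Bigl(1+\frac1{\sqrt2}\Bigr)\sqrt u+\sqrt3-\sqrt6-\frac{(\sqrt u-t)(\sqrt2\,t-\sqrt u)}{\sqrt2\,t}-\delta_k . \tag{3}
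$$

**Theorem 1:** Let $n\ge2$ be even, and let $k=\lfloor\lg(3n/2)\rfloor$. Then $C_n$ equals the right side of (3) at $u=n$. In particular, every set $P$ of $n$ points in the $\sqrt2$ by 1 rectangle satisfies
$$
\operatorname{rcost}(P)\le\Bigl(1+\frac1{\sqrt2}\Bigr)\sqrt n+\sqrt3-\sqrt6+O\Bigl(\frac1{\sqrt n}\Bigr),
$$
and when $n$ is one of the numbers $b_j$, the worst-case cost $C_n$ equals this bound to within $O(1/\sqrt n)$.

**Proof:** The choice of $k$ gives $k\le L$ and $t^2\le n<2t^2$. The integers $b_k$ and $b_{k+1}$ differ from $t^2$ and $2t^2$, respectively, by $2/3$. Since $n$ is an integer, $b_k\le n\le b_{k+1}$. The two lemmas now give $C_n=\Phi_k(b,n)$.

In (3), both $\sqrt n-t$ and $\sqrt2\,t-\sqrt n$ lie between $0$ and $\sqrt2\,t$, and $\delta_k=O(1/\sqrt n)$. This proves the upper bound.

If $n$ is a term of the sequence $b$, then it is $b_k$ or $b_{k+1}$, and so it differs from $t^2$ or $2t^2$ by $2/3$. One of the two factors is then at most $2/(3\sqrt n)$, and hence so is their product divided by $\sqrt2\,t$. **QED Theorem 1**

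For example, (3) gives $C_2=\sqrt3$, $C_4=\frac32\sqrt3$, and $C_6=2\sqrt3$, in agreement with the recurrence in [4].

### The Unit Square

Points in $[0,1]^2$ are matched by running the heuristic on $[0,\sqrt2]\times[0,1]$. In [4], a limiting argument shows that the best coefficient of $\sqrt n$ in this case is
$$\gamma=2^{-1/4}(1+1/\sqrt2)\approx1.436 .$$
The proofs of the two lemmas give this directly, with a logarithmic error term.

**Corollary:** For even $n\ge2$, every set $P$ of $n$ points in the unit square has $\operatorname{rcost}(P)\le\gamma\sqrt n+O(\log n)$. For infinitely many even $n$, some such set has $\operatorname{rcost}(P)\ge\gamma\sqrt n-O(\log n)$.

**Proof:** For the upper bound, let $m_i$ count the level $i$ rectangles that meet the square. For the lower bound, let it count those contained in the square. Each rectangle has area $\sqrt2/2^i$, and $O(2^{i/2})$ of them meet the right side of the square. So in both cases $m_i=\alpha2^i+O(2^{i/2})$.

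Define $a_0=0$ and $a_i+a_{i+1}=2m_i$. The differences $e_i=a_i-\alpha b_i$ satisfy $e_{i+1}=-e_i+O(2^{i/2})$, so $e_i=O(2^{i/2})$. Thus $w_ie_i=O(1)$, and (1) gives
$$
\Phi_k(a,n)=\alpha\,\Phi_k(b,u)+O(k),\qquad u=\sqrt2\,n. \tag{4}
$$

For the upper bound, take $k=\lfloor\lg(3u/2)\rfloor$. Then $k<\lg n+2$, so $k\le L$. Rectangles that miss the square are empty, so (2) improves to $x_i+x_{i+1}\le2m_i=a_i+a_{i+1}$. The proof of Lemma 1 therefore gives $\operatorname{rcost}(P)\le\Phi_k(a,n)$. Since $t^2\le u<2t^2$, (3) and (4) bound this by $\gamma\sqrt n+O(\log n)$.

For the lower bound, take $k$ large and $n=a_k$, which is even. Then $n\sim(\sqrt2/3)2^k$, so $n>2^{k-2}$ and $k\le L$. Run stages $0,\dots,k-1$ of Lemma 2, filling only rectangles contained in the square. Stage $i$ begins with $a_i$ points in distinct level $i$ rectangles contained in the square, and it fills the other $m_i-a_i=(a_{i+1}-a_i)/2$. We obtain $n$ points whose cost is arbitrarily close to $\Phi_k(a,n)$. Here $u=t^2+O(t)$, so $\sqrt u-t=O(1)$. By (3) and (4), $\Phi_k(a,n)\ge\gamma\sqrt n-O(\log n)$. **QED Corollary**

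## SUMMARY

Table 1 sets the two proofs of Theorem 1 side by side.

| Task | In [4] | Here |
|---|---|---|
| Limit on recursion depth | A rearrangement (Lemma 1 there) | The check $k\le L$ |
| Bound for an arbitrary input | Two further rearrangements (Lemmas 2 and 3 there) | A weighted sum of the inequalities (2) |
| Worst inputs | Balanced sets and full sets | Filling empty rectangles |
| General even $n$ | A four-case recurrence and interpolation (Lemma 4 there) | The identity (3) |

*Table 1. Steps in the worst-case analysis for the $\sqrt2$ by 1 rectangle.*
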